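# Truthful Mechanisms for Exchange Markets with Concave Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exchange markets in which $n$ traders have public endowments of divisible goods and private concave utilities. There is no money, goods may be discarded, and a mechanism may use lotteries. We call a mechanism *$\alpha$-competitive* if, at some common price vector, each trader's expected utility is at least $1/\alpha$ of the best he can buy with his endowment. Such an outcome lies in the $\alpha$-approximate core. For every $\epsilon\in(0,1]$ we construct a mechanism that is truthful in expectation, leaves every trader a $1-\epsilon$ fraction of his endowment, and is $O(\epsilon^{-1}\log^4 n)$-competitive. It allows complements, and the bound does not depend on the number of goods. We also prove two lower bounds. First, although a constant ratio is known for Fisher markets, no constant is possible for exchange: $\alpha=\Omega(\sqrt{\log^* n})$, even with only linear and Leontief utilities. Second, guaranteeing every trader a $1-\epsilon$ fraction of the utility of his endowment forces $1/\alpha\le 2\epsilon+O(\log n/n)$.

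*Key words:* market equilibrium, Walrasian model, truthful mechanism, core

*MSC subject classification:* Primary: 91B50, 91B03; Secondary: 91B26, 68W20

## 1. Introduction

This paper concerns exchange among traders who may lie about their preferences. Each of $n$ traders brings a bundle of divisible goods to the market and has a concave utility function known only to himself. At a Walrasian equilibrium every trader receives the best bundle that his endowment can buy. We ask how close a mechanism can come to this guarantee if truthful reporting must be a dominant strategy.

Garg and Kapoor [10] showed that an ascending auction finds an approximate equilibrium when utilities are linear. Their traders bid according to their true utilities, and this assumption is a serious one. Hurwicz [12] proved that no exchange rule is strategy-proof, efficient and individually rational; see Serizawa [19] for general numbers of traders. Barberà and Jackson [2] showed that, under natural side conditions, strategy-proof rules trade in fixed proportions and stay inefficient as the economy grows. Polak [16] showed that a trader's gain from manipulating the equilibrium is unbounded.

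The positive results known to us need further structure. Roberts and Postlewaite [17], Córdoba and Hammond [6] and Kovalenkov [13] treat large economies under regularity or genericity assumptions. Blumrosen and Dobzinski [3] use monetary transfers. The closest work is that of Cole, Gkatzelis and Goel [5] on the Fisher model, where budgets are fixed in advance. For homogeneous concave utilities, their Partial Allocation mechanism is truthful and gives every buyer a $1/e$ fraction of his equilibrium utility. In an exchange market the budgets are themselves functions of the reports. A trader can impoverish a rival by concealing his demand for the rival's goods, and the argument of [5] fails. For general exchange markets we know of no earlier worst-case guarantee better than the factor $n$ given by equal division.

We prove three results, in the model of Section 2.

1. For all concave utilities and every $\epsilon\in(0,1]$, there is a mechanism that is truthful in expectation, leaves each trader a $1-\epsilon$ fraction of his endowment, and is $O(\epsilon^{-1}\log^4 n)$-competitive (Theorem 5.1).
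2. No truthful mechanism is $O(1)$-competitive, even for linear and Leontief utilities and with no participation constraint (Theorem 6.1). Both kinds of utility are covered by [5], so exchange markets are strictly harder than Fisher markets.
3. The factor $1/\epsilon$ is necessary for $\epsilon\ge\log n/n$. Under exact individual rationality, every truthful mechanism has an outcome in some market that can be improved for all traders at once by a factor $\Omega(n/\log n)$ (Theorem 7.1).

For $\epsilon\ge 1/n$, the best worst-case ratio compatible with a $1-\epsilon$ participation guarantee is therefore $1/\epsilon$, up to polylogarithmic factors.

Our mechanism computes approximate equilibrium incomes whose square roots move little, in Euclidean norm, when one trader is removed. Traders are grouped by income, and Gaussian noise hides the influence of a trader on the budgets in his own group. A rejection step then removes that influence exactly.

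Several ingredients are borrowed. Our convex program is that of Eisenberg and Gale [8], with exponential prices as in online routing [1]. Garg, Tao and Végh [9] showed that the Eisenberg–Gale program approximates Fisher equilibria for all concave utilities. The payment rule is that of [5], applied to probabilities. Gaussian noise comes from differential privacy [7], which McSherry and Talwar [15] connected to approximate truthfulness. A different passage from approximate to exact truthfulness appears in [4]. The third result adapts the hold-out phenomenon of Mailath and Postlewaite [14].

Section 2 defines the model and Section 3 the convex program. Section 4 constructs the incomes and Section 5 the mechanism. Sections 6 and 7 prove the lower bounds, and Section 8 concludes.

## 2. Market Model

There are $n\ge2$ traders and $m$ goods. Trader $i$ has a publicly known endowment $a_i\in\mathbb R^m_+$. We scale the goods so that $\sum_i a_i=\mathbf 1$. His utility $u_i:\mathbb R^m_+\to\mathbb R_+$ is continuous, concave and nondecreasing, with $u_i(0)=0$.

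A *mechanism* maps reported utilities to a lottery over allocations $(x_1,\dots,x_n)$. Every realized allocation must satisfy $x_i\ge0$ and $\sum_i x_i\le\mathbf 1$. The mechanism is *truthful* if, whatever the others report, reporting $u_i$ maximizes $\mathbb E\,u_i(x_i)$. It is *$(1-\epsilon)$-individually rational* if truthful reporting always gives $\mathbb E\,u_i(x_i)\ge(1-\epsilon)u_i(a_i)$.

For prices $p\in\mathbb R^m_+$ let
$$V_i(p)=\sup\{u_i(x):x\ge0,\ p\cdot x\le p\cdot a_i\}.$$
The mechanism is *$\alpha$-competitive* if for every profile there is a (non-random) price vector $p$ such that
$$\forall i:\quad \mathbb E\,u_i(x_i)\ge V_i(p)/\alpha. \tag{1}$$
Condition (1) is a guarantee on utilities. We do not require that $x_i$ be affordable at $p$, or that all goods be handed out.

Condition (1) places the outcome in the $\alpha$-core: no coalition $S$ can divide its own endowment into bundles $x'_i$ with $u_i(x_i')>\alpha\,\mathbb E\,u_i(x_i)$ for all $i\in S$. Indeed, each such bundle would cost more than $p\cdot a_i$, and summing over $S$ gives a contradiction.

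## 3. A Parameterized Convex Program

Fix the constants
$$L=\lceil\log_2 n\rceil+1,\qquad \Lambda=4L^2,\qquad \delta=\frac1{256L},\qquad \gamma=\frac{\delta^2}{L^2}.$$
Thus $L\ge2$ and $n\le2^{L-1}$. Let $c(y)=(e^{\Lambda y}-1)/\Lambda-y$.

Given weights $z\in\mathbb R^n_+$, call trader $k$ *active* if $z_k>0$ and $u_k\not\equiv0$. Inactive traders receive $x_k=0$. The program $CP(z)$ is
$$\text{maximize }\ \sum_{k\text{ active}}z_k\ln u_k(x_k)-\sum_{k}c(y_k)\qquad\text{subject to }\ \sum_kx_k\le\sum_ky_ka_k,\quad x,y\ge0.$$
The variable $y_k$ is the fraction of the endowment of $k$ that is put on sale. Let $W(z)$ be the optimal value.

An active trader has positive utility for every strictly positive bundle, so there is a strictly feasible point of finite value. The first sum grows at most logarithmically in $\max_k y_k$, so the optimum is attained. By [18, Theorems 28.1 and 28.2] there are multipliers $p\ge0$ with the following properties:

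- each active $x_k$ maximizes $z_k\ln u_k(x)-p\cdot x$ over $x\ge0$;
- each $y_k$ maximizes $y\,p\cdot a_k-c(y)$ over $y\ge0$;
- $p\cdot\sum_kx_k=\sum_ky_k\,p\cdot a_k$.

We fix a measurable choice of $(x,y,p)$ as a function of $z$, and write $p=p(z)$. The second property gives
$$q_k(z):=1+p\cdot a_k=e^{\Lambda y_k}.$$
Since $c$ is strictly convex, $y$ and $q$ do not depend on the choice.

Apply the first property along the segment from $x_k$ to any bundle $x$, and use concavity of $u_k$. For active $k$ we obtain
$$z_k\Big(\frac{u_k(x)}{u_k(x_k)}-1\Big)\le p\cdot(x-x_k). \tag{2}$$
Taking $x=0$ shows that $p\cdot x_k\le z_k$.

**LEMMA 3.1** *We have $\sum_kq_k(z)\le3n+\Lambda\sum_kz_k$. If $\sum_kz_k\le8^L$, then $\sum_kx_k\le\mathbf 1/L$.*

PROOF. We have
$$\sum_k(q_k-1)\ln q_k=\Lambda\sum_ky_k\,p\cdot a_k=\Lambda\sum_kp\cdot x_k\le\Lambda\sum_kz_k.$$
The first claim follows because $q\le3+(q-1)\ln q$ for $q\ge1$. If $\sum_k z_k\le8^L$, then $q_k\le2\Lambda8^L$. Hence $y_k\le(\ln(8L^2)+L\ln8)/\Lambda\le1/L$. □

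The next lemma takes the place of gross substitutability. Square roots of vectors are taken coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

**LEMMA 3.2** *For all weights $z,z'$, $\ \|\sqrt{q(z)}-\sqrt{q(z')}\|\le L\,\|\sqrt z-\sqrt{z'}\|$.*

PROOF. Primes denote the solution for $z'$. We first show that for each $k$,
$$(p-p')\cdot(x_k-x_k')\le(\sqrt{z_k}-\sqrt{z_k'})^2. \tag{3}$$
Suppose $k$ is active in both programs, and let $R=u_k(x_k')/u_k(x_k)$. Two applications of (2) bound the left side by $z_k(1-R)+z_k'(1-1/R)$. This is at most the right side, since $z_kR+z_k'/R\ge2\sqrt{z_kz_k'}$. If $k$ is active only for $z$, then $z'_k=0$ and the left side is at most $p\cdot x_k\le z_k$. The opposite case is symmetric, and if $k$ is active in neither program the left side is zero.

Now sum (3) over $k$. Both solutions are feasible, and each satisfies complementary slackness at its own prices. Therefore
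$$\|\sqrt z-\sqrt{z'}\|^2\ \ge\ (p-p')\cdot\sum_k(y_k-y_k')a_k\ =\ \frac1\Lambda\sum_k(q_k-q_k')(\ln q_k-\ln q_k').$$
By the Cauchy–Schwarz inequality, $(s-s')(\ln s-\ln s')\ge4(\sqrt s-\sqrt{s'})^2$ for $s,s'>0$. Since $\Lambda/4=L^2$, the lemma follows. □

For an active trader $i$, let $z^{-i}$ be $z$ with $z_i$ replaced by $0$. His *externality* is
$$e_i=W(z^{-i})-\big(W(z)-z_i\ln u_i(x_i)\big).$$
To *serve $i$ at $z$* means to give him $x_i$ with probability $\exp(-e_i/z_i)$, and nothing otherwise. An inactive trader gets nothing. The next lemma follows the argument of [5].

**LEMMA 3.3** *We have $0\le e_i\le z_i$. For fixed $z$, a trader who is served at $z$ maximizes his expected utility by reporting truthfully.*

PROOF. Deleting $x_i$ leaves a feasible solution of $CP(z^{-i})$, so $e_i\ge0$. Let $(x^0,y^0)$ solve $CP(z^{-i})$. The properties of $p$ give
$$e_i\le\sum_{k\ne i}p\cdot(x_k^0-x_k)-\sum_k(y_k^0-y_k)\,p\cdot a_k\le p\cdot x_i\le z_i.$$

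Suppose some report makes $i$ active and leads to the solution $(\hat x,\hat y)$. Let $\hat W$ be the value of this solution under his true utility. His expected utility is $\exp\big((\hat W-W(z^{-i}))/z_i\big)$. The term $W(z^{-i})$ does not depend on his report, and the truthful report maximizes $\hat W$. A report that makes him inactive gives him utility zero. □

## 4. Stable Incomes

We use a vector $r\in\mathbb R^n_+$ whose coordinates are the square roots of the incomes. There are $L$ income *classes* $t=0,\dots,L-1$, and each class has its own copy of the program. Define, coordinatewise,
$$\theta_t(r)=\min\{1,\max\{0,\,2^{-t}r-1\}\},\qquad z^t(\xi)=4^t\big(\min\{\tfrac12,\max\{0,\,\xi-\tfrac14\}\}\big)^2.$$
The map $z^t$ turns a *signal* $\xi\in\mathbb R^n$ into weights. These weights sum to at most $8^L$, so the second part of Lemma 3.1 always applies.

The signal of class $t$ will be $\theta_t(r)$ plus noise $\eta\sim N(0,\sigma^2I)$, where $\sigma^2=1/(64L)$. Let $\nu$ be the law of $\eta$ conditioned on $\eta_k\le1/4$ for all $k$. Since $\Pr[\eta_k>1/4]\le e^{-2L}$, the total variation distance between $\nu$ and $N(0,\sigma^2I)$ is at most $ne^{-2L}\le1/16$.

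Define the *income map* $F$ by
$$F_k(r)^2=4+\gamma\sum_{t}\mathbb E_{\eta\sim\nu}\;q_k\big(z^t(\theta_t(r)+\eta)\big).$$
Thus each trader has a fixed stipend and a small share of the value of his endowment. Define $F^i$ in the same way, but with the weight of trader $i$ set to zero in every program. The map $F^i$ does not depend on the report of $i$.

**LEMMA 4.1** *The maps $F$ and $F^i$ are $\delta$-Lipschitz. Their fixed points $r$ and $r^i$ have norm at most $\sqrt{5n}$ and all coordinates at least $2$. Moreover,*
$$\|r-r^i\|\le\delta\,r_i .$$

PROOF. The number $F_k$ is the $L^2$ norm of the family consisting of $2$ and the random variables $\sqrt{\gamma q_k}$, one for each class. Hence the triangle inequality and Lemma 3.2 give
$$\|F(r)-F(r')\|^2\le\gamma L^2\sum_t4^t\|\theta_t(r)-\theta_t(r')\|^2\le\delta^2\|r-r'\|^2 .$$
The last step holds because $2^t\theta_t(r_k)$ is the length of $[0,r_k]\cap[2^t,2^{t+1}]$. The same proof applies to $F^i$. So both maps have unique fixed points, whose coordinates are clearly at least $2$.

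Under $\nu$, the weight of $k$ in class $t$ is zero unless $2^t<r_k$, and it never exceeds $4^t/4$. His weights in all classes therefore sum to at most $r_k^2/3$. Lemma 3.1 gives
$$\|r\|^2\le4n+3\gamma nL+\tfrac13\gamma\Lambda\|r\|^2,$$
so $\|r\|^2\le5n$. The same bound holds for $r^i$.

Finally, $F(r)$ and $F^i(r)$ use the same weights except for those of $i$. Lemma 3.2 gives $\|F(r)-F^i(r)\|\le\delta r_i/\sqrt3$. Hence
$$\|r-r^i\|\le\delta r_i/\sqrt3+\delta\|r-r^i\|,$$
and the last claim follows. □

## 5. A Truthful Mechanism

Assign trader $i$ to the class $t_i$ determined by $r^i_i$, his own coordinate in the market without his demand. That is, choose $t_i$ to satisfy the first condition in
$$2^{t_i+1}\le r_i^i<2^{t_i+2},\qquad\qquad\|r^i-r\|\le10\,\delta\,2^{t_i}. \tag{4}$$
Since $2\le r_i^i\le\sqrt{5n}<2^{L+1}$, we have $0\le t_i\le L-1$. The second condition follows from Lemma 4.1, because $r_i\le r^i_i/(1-\delta)\le5\cdot2^{t_i}$.

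Let $\mu_t=N(\theta_t(r),\sigma^2I)$. For trader $i$, with $t=t_i$, put $\Delta_i=\theta_t(r^i)-\theta_t(r)$ and
$$\mu^i=N(\theta_t(r)+\Delta_i,\ \sigma^2I),\qquad \tilde\mu^i=N(\theta_t(r)+2L\Delta_i,\ \sigma^2I).$$
Let $\ell_i$ and $\tilde\ell_i$ be the densities of $\mu^i$ and $\tilde\mu^i$ with respect to $\mu_t$. By (4), the number $d_i=\|\Delta_i\|/\sigma$ satisfies
$$d_i^2\le6400\,L\delta^2\le\frac1{8L}. \tag{5}$$

Neither $t_i$ nor $\mu^i$ depends on the report of $i$, since $\mu^i$ is centred at $\theta_{t_i}(r^i)$. So we would like to serve him at a signal drawn from $\mu^i$. For feasibility, however, the members of a class must share one signal. The mechanism in Figure 1 meets both requirements.

> Compute $r$ and $r^1,\dots,r^n$ from the reports, and toss a fair coin.
>
> *Heads.* For each class $t$ draw $\xi^t\sim\mu_t$. For each trader $i$, with probability $\min\{\ell_i(\xi^{t_i}),2\}/2$, serve $i$ at $z^{t_i}(\xi^{t_i})$.
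>
> *Tails.* Choose one trader $i$ uniformly and draw $\xi\sim\tilde\mu^i$. With probability $n\,(\ell_i(\xi)-2)_+/(2\tilde\ell_i(\xi))$, serve $i$ at $z^{t_i}(\xi)$.
>
> Traders who are not served receive nothing.

Figure 1: The mechanism `main`

### 5.1 Analysis

**LEMMA 5.1** *The mechanism* `main` *is well defined, and every realized allocation is feasible.*

PROOF. We must check that the probability in the second branch is at most one. The formula for Gaussian densities and (5) give
$$\tilde\ell_i=\ell_i^{\,2L}\exp\big(-L(2L-1)d_i^2\big)\ge\ell_i^{\,2L}e^{-L/4}.$$
When $\ell_i>2$, this is at least $\ell_i\,2^{2L-1}e^{-L/4}\ge n\ell_i$, as required.

On heads, the traders served in one class receive bundles from the same solution of the same program. By Lemma 3.1, each of the $L$ classes uses at most $\mathbf 1/L$. On tails, at most one bundle is handed out. □

**LEMMA 5.2** *Trader $i$ is served with probability exactly $1/4$. Conditional on this event, his signal has law $\mu^i$. Consequently* `main` *is truthful.*

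PROOF. Consider the measure of the event that $i$ is served at a given signal. Its density with respect to $\mu_{t_i}$ is
$$\frac12\cdot\frac{\min\{\ell_i,2\}}2+\frac1{2n}\cdot\tilde\ell_i\cdot\frac{n(\ell_i-2)_+}{2\tilde\ell_i}=\frac{\ell_i}4 .$$
So the measure is $\mu^i/4$. Neither this measure nor the map $z^{t_i}$ depends on his report. Lemma 3.3 now applies to each signal separately. □

**LEMMA 5.3** *The mechanism* `main` *is $O(\log^4n)$-competitive at the prices*
$$\pi=\sum_t\mathbb E_{\eta\sim\nu}\;p\big(z^t(\theta_t(r)+\eta)\big).$$

PROOF. Fix a trader $i$ with $u_i\not\equiv0$, put $t=t_i$, and let $x$ be a bundle with $\pi\cdot x\le\pi\cdot a_i$. The equation $r=F(r)$ gives $\gamma\,\pi\cdot a_i\le r_i^2$, and (4) gives $r_i\le5\cdot2^t$. Hence $\pi\cdot\gamma x\le25\cdot4^t$.

Call a signal $\xi$ *good* if
$$p(z^t(\xi))\cdot\gamma x\le200\cdot4^t\qquad\text{and}\qquad\xi_i\ge3/4 .$$
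For $\xi=\theta_t(r)+\eta$ with $\eta\sim\nu$, Markov's inequality shows that the first condition fails with probability at most $1/8$. This law is within total variation distance $1/16$ of $\mu_t$. In turn, $\mu_t$ is within $d_i/2\le1/8$ of $\mu^i$.

Under $\mu^i$ the coordinate $\xi_i$ has mean $\theta_t(r_i^i)=1$. So the second condition fails with probability at most $e^{-2L}\le1/16$. A signal drawn from $\mu^i$ is therefore good with probability at least $1/2$.

At a good signal the weight of $i$ is $4^t/4$. Inequality (2) then gives $u_i(\gamma x)\le801\,u_i(x_i)$, where $x_i$ is his bundle in the program. By Lemma 3.3 he receives this bundle with probability at least $1/e$ when served. Concavity gives $u_i(\gamma x)\ge\gamma u_i(x)$. By Lemma 5.2, his expected utility is at least
$$\frac14\cdot\frac12\cdot\frac1e\cdot\frac{\gamma\,u_i(x)}{801}.$$
Since $1/\gamma=2^{16}L^4$, the lemma follows. □

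**THEOREM 5.1** *For all endowments and every $\epsilon\in(0,1]$ there is a truthful mechanism that is $O(\epsilon^{-1}\log^4n)$-competitive on all utilities of Section 2, and that gives $x_i\ge(1-\epsilon)a_i$ in every realization. In particular it is $(1-\epsilon)$-individually rational. The implied constant is absolute.*

PROOF. Let $\alpha$ be the ratio in Lemma 5.3. Run `main` on the utilities
$$f_i(x)=u_i\big((1-\epsilon)a_i+\epsilon x\big)-u_i\big((1-\epsilon)a_i\big),$$
which again satisfy the assumptions of Section 2. If `main` returns $x_i$, give trader $i$ the bundle $(1-\epsilon)a_i+\epsilon x_i$. Feasibility and truthfulness carry over.

For any $x$ affordable at $\pi$, his expected utility is at least
$$u_i((1-\epsilon)a_i)+\frac{f_i(x)}\alpha\ \ge\ \frac{u_i((1-\epsilon)a_i+\epsilon x)}\alpha\ \ge\ \frac{\epsilon\,u_i(x)}\alpha .$$
Individual rationality follows from $u_i((1-\epsilon)a_i)\ge(1-\epsilon)u_i(a_i)$. □

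### 5.2 Computing the incomes

The expectations and fixed points need not be computed exactly. In this subsection we assume real arithmetic, exact Gaussian sampling, and an oracle that solves $CP(z)$ exactly. We make no claim about bit complexity.

**THEOREM 5.2** *In this model, the guarantees of Theorem 5.1 can be achieved with a number of oracle calls polynomial in $n$.*

PROOF. Draw $M$ samples from $\nu$, independently of the reports. Define $\hat F$ and $\hat F^i$ by using their empirical law in place of $\nu$. The proof of Lemma 4.1 uses only that $\eta\le1/4$ coordinatewise, so the lemma holds for these maps and their fixed points $\hat r,\hat r^i$.

Starting from zero, $L+2$ iterations give vectors $\rho,\rho^i$ within $\delta^2$ of $\hat r,\hat r^i$. Run `main` with these vectors. We have $\hat r_i\le5\cdot2^{t_i}$ and
$$\|\rho^i-\rho\|\le5\delta2^{t_i}+2\delta^2,$$
so (4) holds. Also $\rho^i$ does not depend on the report of $i$. Lemmas 5.1 and 5.2 therefore hold for every choice of the samples.

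Let $r$ be the exact fixed point of $F$. By Lemma 3.1, every $q_k$ is bounded by a polynomial in $n$. For a suitable polynomial $M$, Chebyshev's inequality gives $\|\hat F(r)-F(r)\|\le\delta/2$ with probability at least $1/2$. In that event $\|\hat r-r\|\le\delta$, and so $\|\rho^i-r\|\le10\delta2^{t_i}$. The proof of Lemma 5.3 then applies with $\rho^i$ in place of $r^i$, at the same prices $\pi$. The ratio at most doubles. □

## 6. No Constant Ratio Is Possible

We construct a market in which money passes along a chain of bidders who want nested sets of goods. Condition (1) forces the bidders on the chain to be well served on average. Truthfulness forces each of them to receive, in the innermost set, about the same share as in his own set. These two demands exceed the supply.

Fix $\alpha\ge1$. Let $T=\lfloor8\alpha^2\rfloor+1$ and $R=\lceil4\alpha^2\rceil^{2T}$. Put $H_T=T$, and for $t=T,\dots,1$ define
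$$N_t=R^{H_t},\qquad K_t=T^2N_t^2,\qquad H_{t-1}=(K_t+1)H_t .$$
Every $H_t$ is a multiple of $T$. Take a complete $R$-ary tree of height $H_0$. We identify a node $v$ with the set of leaves below it, and write $|v|$ for their number.

There is one good for each leaf $g$, and one further good $\tau_v$, called a *token*, for each node $v$. There are two kinds of traders.

- For each leaf $g$ there is an *owner*, who owns good $g$. He has the Leontief utility $\min_{v\ni g}\sqrt{|v|}\;x(\tau_v)$.
- For each node $v$ there is a *bidder*, who owns half of $\tau_v$. The bidder at the root also owns the other half of every token. A bidder's utility is either zero or, for some node $w$, the linear function $A_w(x)=|w|^{-1}\sum_{g\in w}x(g)$.

We draw the utilities of the bidders independently. Suppose that $v$ has depth congruent to $t-1$ modulo $T$, where $1\le t\le T$, and has height at least $H_{t-1}$. Its bidder chooses $k$ uniformly from $\{0,\dots,K_t-1\}$. He then chooses a uniformly random node $w$ lying $1+kH_t$ levels below $v$, and has utility $A_w$. All other bidders have utility zero.

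The chosen node $w$ has depth congruent to $t$ and height at least $H_t$. So every profile defines a chain $w_0\supset w_1\supset\dots\supset w_T$, where $w_0$ is the root and $w_t$ is the node chosen by the bidder at $w_{t-1}$. Downward induction on $t$ shows that $w_T$ lies at most $H_t$ levels below $w_t$. Let $s_t\in[0,1]$ be the expected utility that the mechanism gives to the bidder at $w_{t-1}$.

**LEMMA 6.1** *For every truthful mechanism there is a profile with $\sum_{t=1}^Ts_t\le2$.*

PROOF. Fix $t$ and a possible value $v$ of $w_{t-1}$. Fix the utilities of all traders except the bidder at $v$. They determine whether $w_{t-1}=v$, and his own choice is independent of them.

Let $x^w$ be his expected bundle when he reports $A_w$, and let $h(w)=A_w(x^w)\in[0,1]$. By truthfulness,
$$A_{w'}(x^w)\le h(w')\quad\text{for all }w,w'. \tag{6}$$
Let $C(w)$ be the set of the $N_t$ nodes lying $H_t$ levels below $w$, and put
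$$D(w)=\sum_{w'\in C(w)}(h(w')-h(w))_+ .$$
The numbers $A_{w'}(x^w)-h(w)$, for $w'\in C(w)$, sum to zero. By (6) their positive parts sum to at most $D(w)$. So each of these numbers is at least $-D(w)$. The node $w_T$ is a union of members of $C(w_t)$, and hence
$$A_{w_T}(x^{w_t})\ge s_t-D(w_t). \tag{7}$$

Follow a uniformly random downward path from $v$. For $0\le k\le K_t$, let $h_k$ be the value of $h$ at the node $1+kH_t$ levels down. By (6), $h(w)$ is at most the average of $h$ over $C(w)$. Thus $(h_k)$ is a submartingale with values in $[0,1]$, and
$$\sum_{k<K_t}\mathbb E(h_{k+1}-h_k)^2\le\sum_{k<K_t}\big(\mathbb Eh_{k+1}^2-\mathbb Eh_k^2\big)\le1 .$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\,D(w_t)=\frac{N_t}{K_t}\sum_{k<K_t}\mathbb E(h_{k+1}-h_k)_+\le\frac{N_t}{\sqrt{K_t}}=\frac1T .$$

The $T$ bidders on the chain are distinct. By feasibility, the left sides of (7), taken over these bidders, sum to at most one. So the expectation of $\sum_ts_t$ over the random profile is at most $2$. □

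**LEMMA 6.2** *For every $\alpha$-competitive mechanism and every one of these profiles, $\sum_{t=1}^Ts_t\ge T/(4\alpha^2)$.*

PROOF. Let $p$ satisfy (1). Let $I_t$ be the value of the endowment of the bidder at $w_t$, and let $\Pi=\sum_vp(\tau_v)$. Then $I_0\ge\Pi/2$, and $I_t=p(\tau_{w_t})/2\le I_0$ for $t\ge1$.

One unit of utility costs the owner of $g$
$$c_g=\sum_{v\ni g}p(\tau_v)/\sqrt{|v|}.$$
All $V_i(p)$ are finite by (1). So $c_g>0$, and therefore $I_0>0$.

We show by induction on $t$ that
$$I_t\ge\frac{I_{t-1}}{4\alpha^2s_t}. \tag{8}$$
Since all $s_t\le1$, the induction hypothesis gives $I_{t-1}\ge(4\alpha^2)^{-(t-1)}I_0>0$. Write $w=w_t$. The bidder at $w_{t-1}$ could spend his whole income on any one leaf of $w$. So (1) gives $s_t>0$ and
$$p(g)\ge\frac{I_{t-1}}{\alpha s_t|w|}\qquad\text{for all }g\in w .$$

The owners of the leaves of $w$ all need the token $\tau_w$. Their utilities therefore sum to at most $\sqrt{|w|}$. Applying (1) to them, and then the inequality between harmonic and arithmetic means, we get
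$$\alpha\sqrt{|w|}\ \ge\ \sum_{g\in w}\frac{p(g)}{c_g}\ \ge\ \frac{I_{t-1}}{\alpha s_t|w|}\cdot\frac{|w|^2}{\sum_{g\in w}c_g}.$$

Every node $v\ne w$ satisfies $|v\cap w|/\sqrt{|v|}\le\sqrt{|w|/R}$. Hence
$$\sum_{g\in w}c_g\le\sqrt{|w|}\,\big(p(\tau_w)+\Pi/\sqrt R\big)\le\sqrt{|w|}\,\big(2I_t+2I_0/\sqrt R\big).$$
Combining the last two displays gives
$$2I_t+\frac{2I_0}{\sqrt R}\ge\frac{I_{t-1}}{\alpha^2s_t}.$$
Since $\sqrt R\ge(4\alpha^2)^t$, the second term on the left is at most half of the right side. This proves (8).

Multiplying (8) over $t$ and using $I_T\le I_0$ gives $\prod_ts_t\ge(4\alpha^2)^{-T}$. The inequality between arithmetic and geometric means completes the proof. □

**THEOREM 6.1** *For every $\alpha\ge1$ there are endowments, with $\log^*n=O(\alpha^2)$, for which no truthful mechanism is $\alpha$-competitive. This holds even if all utilities are linear or Leontief. Hence the best worst-case ratio for $n$ traders is $\Omega(\sqrt{\log^*n})$.*

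PROOF. Since $T>8\alpha^2$, no mechanism can satisfy the conclusions of both Lemma 6.1 and Lemma 6.2. The market has at most $3R^{H_0}$ traders. We have $R\le T^{2T}$ and $T\le H_t$, so $H_{t-1}\le2^{O(H_t^3)}$. Thus $\log^*n=O(T)$. Any larger $n$ is reached by adding traders with no endowment and zero utility. □

## 7. The Cost of Individual Rationality

**THEOREM 7.1** *Let $n\ge16$ and $\epsilon\in[0,1]$, and let each trader own all of one of $n$ goods. Consider any truthful, $(1-\epsilon)$-individually rational mechanism on the utilities of Section 2.*

*(a) If it is $\alpha$-competitive, then $1/\alpha\le2\epsilon+O(\log n/n)$.*

*(b) If $\epsilon=0$, then at some profile there is a feasible allocation that gives every trader $\Omega(n/\log n)$ times his expected utility.*

PROOF. Let trader $i$ own good $i$, and let $h=8/n$. Call $i$ *low* if $u_i(x)=\min_jx_j$, and *high* if $u_i(x)=\min_jx_j+hx_i$. When $S$ is the set of high traders, let $y_i(S)=\mathbb E\min_jx_{ij}$ and $Y(S)=\sum_iy_i(S)$. Feasibility gives $Y(S)\le1$.

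A high trader $i$ keeps at most $1-Y(S)+y_i(S)$ of his own good in expectation. Individual rationality requires
$$y_i(S)+h\big(1-Y(S)+y_i(S)\big)\ge(1-\epsilon)h .$$
Since $h\le1$, this gives $y_i(S)\ge(4/n)(Y(S)-\epsilon)_+$.

A low trader can pretend to be high. So $y_i(S)\ge y_i(S\cup\{i\})$ for $i\notin S$, and therefore
$$Y(S)\ge\frac4n\sum_{i\notin S}\big(Y(S\cup\{i\})-\epsilon\big)_+ .$$
If $|S|\le n/2$, then some $i\notin S$ has $Y(S\cup\{i\})\le Y(S)/2+\epsilon$. Start from the empty set and repeat this step $k=\lceil2\log_2n\rceil$ times. We reach a set $S$ of size $k$ with
$$Y(S)\le n^{-2}+2\epsilon .$$

(a) At this profile the expected utilities sum to at most $n^{-2}+2\epsilon+8k/n$. Prices satisfying (1) are not all zero, and trader $i$ can buy a fraction $p_i/\sum_jp_j$ of every good. So $\sum_iV_i(p)\ge1$, and the bound follows.

(b) With $\epsilon=0$, each low trader has expected utility at most $n^{-2}$, and each high trader at most $9/n$. Give each low trader $1/(2n)$ of every good and each high trader $1/(2k)$ of every good. This is feasible, and it improves every trader by a factor of at least $n/(18k)$. □

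## 8. Conclusions

With lotteries and free disposal, every exchange market with concave utilities has a truthful mechanism within a polylogarithmic factor of the competitive guarantee. The loss cannot be made constant in general, and it becomes nearly linear in $n$ under exact individual rationality.

The gap between $\sqrt{\log^*n}$ and $\log^4n$ remains open. Our lower bound uses Leontief utilities, so it does not rule out a constant ratio in purely linear markets. We also do not know whether a polylogarithmic ratio is possible for all concave utilities without lotteries, or with the added requirement that every bundle be affordable.
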